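# The Golden Ratio Primal-Dual Algorithm Follows the Subgradient Flow with Worst-Case Order 2/3 When the Composite Term Is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which path is traced by the extended golden ratio primal-dual algorithm (E-GRPDA) of Zhou, Chang and Yang for minimizing $F=h+g+f\circ K$. The three functions are convex, $\nabla h$ and $f$ are Lipschitz continuous, $g$ is subdifferentiable at the starting point $x_0$, and the initial multiplier lies in $\partial f(Kx_0)$. Let $\tau,\sigma$ be the step sizes and $\psi$ the averaging parameter. Under the usual step size condition, the $n$-th iterate lies within $\mathcal O(\tau+(t\tau/\sigma)^{1/3})$ of the subgradient flow of $F$ at time $t=n(1-1/\psi)\tau$. Hence, with $\tau\sigma$ fixed, $N$ iterations approximate the flow on a given time interval with error $\mathcal O(N^{-2/3})$. No smoothing or inner loop is needed, and the constants do not depend on the dimension. The same holds for the Condat-Vu algorithm if $\tau(\sigma\|K\|^2+L)<1$, where $L$ is the Lipschitz constant of $\nabla h$. Finally, in dimension proportional to $N$, we prove a matching lower bound for every deterministic method that uses $N$ products with $K$ or $K^\top$.

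**Key words:** *structured convex optimization, primal-dual, golden ratio, subgradient flow, total variation flow, lower complexity bound*

**Mathematics Subject Classification:** *90C25, 65K10, 34G25, 65Y20*

## 1 Introduction

Let $K:\mathbb R^q\to\mathbb R^p$ be a linear operator between Euclidean spaces, and consider the problem

$$\min_{x\in\mathbb R^q}F(x):=h(x)+g(x)+f(Kx).\tag{1.1}$$

Here $f$ and $g$ are closed proper convex functions, and $h$ is convex with $L$-Lipschitz gradient. The subgradient flow of (1.1) is the unique absolutely continuous solution [3] of

$$\dot x(t)\in-\partial F(x(t))\ \text{ for a.e. }t>0,\qquad x(0)=x_0.\tag{1.2}$$

If $h=g=0$, $K$ is a discrete gradient and $f$ is the appropriate norm, then (1.2) is the total variation flow. In this and other applications, the intermediate states $x(t)$ are themselves of interest. The following assumption is in force throughout.

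**Assumption 1.1.** (i) The function $f$ is finite and $D$-Lipschitz on $\mathbb R^p$, where $D>0$. (ii) The initial pair $(x_0,y_0)$ satisfies $y_0\in\partial f(Kx_0)$, and there exists $u_0\in\partial g(x_0)$. We write

$$\zeta:=\nabla h(x_0)+u_0+K^\top y_0\in\partial F(x_0),\qquad G:=\|\zeta\|.$$

The function $g$ may encode constraints, and $F$ need not have a minimizer. Item (i) holds, for instance, for the image reconstruction model in [19].

Zhou, Chang and Yang [19] analyzed E-GRPDA, a full-splitting algorithm for (1.1). Its prox-center is a running average of the iterates, and its accelerated variant sends $\tau\to0$ and $\sigma\to\infty$ while $\tau\sigma$ stays of constant order. In that regime the prox-center moves slowly, and the multiplier has many iterations in which to adjust. This suggests a question that already arises for constant steps: *when $\tau$ is small and $\sigma$ is large, does E-GRPDA follow the flow (1.2), and how accurately?*

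We show that it does. Let $\|K\|\le\Lambda$ and $T>0$. For $N$ large enough, $N$ iterations with suitable constant steps reproduce the flow on $[0,T]$ with an error of at most an absolute constant times

$$T\Big(\frac{GD^2\Lambda^2}{N^2}\Big)^{1/3}.\tag{1.3}$$

Conversely, in dimension proportional to $N$, every deterministic method that accesses $K$ through $N$ matrix-vector products has a worst-case error of at least an absolute constant times (1.3). The precise statements are Corollary 3.6 and Theorem 5.3.

### 1.1 Related algorithms

The convex combination step in E-GRPDA is due to Malitsky [11]. Chang and Yang [5] brought it to primal-dual splitting, and [19] treats the additional smooth term. Adaptive and accelerated variants appear in [16, 17]. These works, like those on the algorithms of Chambolle and Pock [4] and of Condat and Vu [7, 18], measure how far the iterates are from optimality. Continuous models of primal-dual methods, see, e.g., [10], are typically dynamical systems in both variables, whereas in (1.2) the multiplier has no dynamics of its own. Enforcing a constraint through a rapidly evolving multiplier is the idea behind Chorin's artificial compressibility method [6].

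The standard discretization of (1.2) is the implicit Euler scheme. It has order one in the time step, as shown by Rulla [15] and by Nochetto, Savaré and Verdi [13], but each step is itself a problem of the form (1.1). The work closest to ours is that of Bartels, Nochetto and Salgado [2], who compute the unregularized total variation flow by implicit steps, each solved with an inner primal-dual iteration.

When the work is counted in products with $K$ and $K^\top$, the standard estimates give order $1/2$:

- Take $J$ implicit steps, each solved by $N/J$ accelerated inner iterations [4]. Adding up the inner errors gives $\mathcal O(1/J+J/N)$, which is at best $\mathcal O(N^{-1/2})$.
- Replace $f$ by its Moreau envelope with parameter $\lambda$. This perturbs the flow by $\mathcal O(\sqrt\lambda)$ and limits explicit steps to length $\mathcal O(\lambda)$, which again gives $\mathcal O(N^{-1/2})$.

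We know of no earlier estimate of order $2/3$ for this class, and of no matching lower bound. Lower bounds for solving bilinear saddle-point problems are given in [14], but they do not concern the flow.

Three ideas in our proofs have earlier sources. Lemma 3.2 is a golden ratio counterpart of the monotonicity of the residual in the Chambolle-Pock algorithm, see, e.g., [9]. The averaging over time shifts in Lemma 3.4 is in the spirit of Kuznetsov's doubling of variables [8]. Lemma 5.1 uses a resisting oracle in the manner of Nemirovsky [12].

### 1.2 Notation and preliminaries

For any sequence we write $\Delta x_n=x_n-x_{n-1}$ and $\Delta^2x_n=\Delta x_n-\Delta x_{n-1}$. As in [19], the Lagrangian is

$$\mathcal L(x,w,y):=h(x)+g(x)+f(w)+\langle y,Kx-w\rangle,$$

so that $\mathcal L(x,Kx,y)=F(x)$. All subgradients of $f$ have norm at most $D$. We use the identity

$$2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2\tag{1.4}$$

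and the cocoercivity inequality

$$\|\nabla h(x)-\nabla h(x')\|^2\le L\langle\nabla h(x)-\nabla h(x'),x-x'\rangle.\tag{1.5}$$

We also need the optimal error estimate for the implicit Euler scheme.

**Lemma 1.2** ([13]; [1, Theorem 4.0.4]). *Let $\alpha>0$, $X_0=x_0$ and $X_n=\mathrm{Prox}_{\alpha F}(X_{n-1})$. Then $\|X_n-x(n\alpha)\|\le\alpha G/\sqrt2$ for all $n\ge0$.*

Put $P_n:=(X_{n-1}-X_n)/\alpha\in\partial F(X_n)$. The subgradient inequality gives

$$\alpha\sum_{n=1}^N\|P_n\|^2\le F(x_0)-F(X_N).\tag{1.6}$$

### 1.3 Organization

Section 2 rewrites E-GRPDA as a time-stepping scheme, and Section 3 proves the error estimate. Section 4 treats the Condat-Vu algorithm. The lower bound is established in Section 5, and Section 6 concludes.

## 2 E-GRPDA as a time-stepping scheme

Starting from $z_0=x_0$, E-GRPDA computes for $n\ge0$

$$\begin{cases}z_{n+1}=\frac{\psi-1}{\psi}x_n+\frac1\psi z_n,\\ x_{n+1}=\mathrm{Prox}_{\tau g}\big(z_{n+1}-\tau K^\top y_n-\tau\nabla h(x_n)\big),\\ w_{n+1}=\mathrm{Prox}_{f/\sigma}(y_n/\sigma+Kx_{n+1}),\\ y_{n+1}=y_n+\sigma(Kx_{n+1}-w_{n+1}).\end{cases}\tag{2.1}$$

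In Sections 2 and 3 we assume that $\tau,\sigma>0$ and

$$1<\psi<2,\qquad \tau(\sigma\|K\|^2+2L)\le\psi.\tag{2.2}$$

This includes all the constant parameters admitted in [19], where $\psi$ is at most the golden ratio $\phi=(1+\sqrt5)/2$. Define

$$\theta:=\frac1{\psi-1},\qquad\alpha:=\frac{\psi-1}{\psi}\,\tau,\qquad V:=G\sqrt{\frac{2\theta}{2-\psi}}.\tag{2.3}$$

Then $\theta>1$, $1-1/\theta=2-\psi$, $\tau=(1+\theta)\alpha$ and $V\ge G$. The step size condition in (2.2) becomes $\theta\alpha(\sigma\|K\|^2+2L)\le1$.

Let $v_n:=(z_n-x_n)/\tau$, so that $v_0=0$. We also set $v_{-1}=0$, $x_{-1}=x_0$, $y_{-1}=y_0$ and $w_0=Kx_0$. From (2.1) we obtain

$$z_{n+1}=z_n-\alpha v_n,\quad x_n=z_{n+1}-\theta\alpha v_n,\quad\Delta x_n=-\alpha(v_n+\theta\Delta v_n)\qquad(n\ge0),\tag{2.4}$$

$$u_n:=v_n-K^\top y_{n-1}-\nabla h(x_{n-1})\in\partial g(x_n)\qquad(n\ge1),\tag{2.5}$$

$$y_n\in\partial f(w_n),\qquad Kx_n-w_n=\Delta y_n/\sigma\qquad(n\ge0).\tag{2.6}$$

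Thus $z_n$ takes time steps of length $\alpha$ along a sum of three subgradients, evaluated at slightly different points.

The main obstacle is the feasibility violation in (2.6). For a single iterate it is bounded only by $2D/\sigma$, but its mean over $m$ consecutive iterates has norm at most $2D/(\sigma m)$. On the other hand, taking that mean blurs the trajectory by $\mathcal O(m\tau)$. The exponent $2/3$ results from balancing these two effects. The length $m$ occurs only in the analysis.

## 3 Analysis of E-GRPDA

We first control the velocities $v_n$. Put

$$Q_n:=\frac\alpha2\|v_n\|^2+\alpha\langle\Delta y_n,Kv_n\rangle+\frac1{2\sigma}\|\Delta y_n\|^2,$$

$$\xi_n:=-\alpha\big(v_n+(\theta-1)\Delta v_n\big),\qquad\eta_n:=\nabla h(x_n)-\nabla h(x_{n-1}).$$

Then $Q_0=0$, and Young's inequality gives

$$Q_n\ge\frac\alpha2\big(1-\alpha\sigma\|K\|^2\big)\|v_n\|^2.\tag{3.1}$$

**Lemma 3.1.** *For $n\ge1$,*

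$$Q_n-Q_{n-1}+\frac\alpha2\big(2\theta-1-\theta^2\alpha\sigma\|K\|^2\big)\|\Delta v_n\|^2+\langle\Delta u_n+\eta_{n-1},\xi_n\rangle\le\begin{cases}\theta\alpha G^2,&n=1,\\0,&n\ge2.\end{cases}\tag{3.2}$$

*Proof.* Let $\zeta_1=\zeta$ and $\zeta_n=0$ for $n\ge2$. By (2.4)-(2.6),

$$\Delta u_n+\eta_{n-1}+\zeta_n=\Delta v_n-K^\top\Delta y_{n-1},\qquad\Delta w_n=-\alpha K(v_n+\theta\Delta v_n)-\frac1\sigma\Delta^2y_n.\tag{3.3}$$

Take the inner product of the first identity with $\xi_n$ and of the second with $\Delta y_n$, and add. Using (1.4) and $\xi_n=-\alpha(v_{n-1}+\theta\Delta v_n)$, we get

$$\begin{aligned}&\langle\Delta u_n+\eta_{n-1}+\zeta_n,\xi_n\rangle+\langle\Delta w_n,\Delta y_n\rangle\\&\quad=Q_{n-1}-Q_n-\big(\theta-\tfrac12\big)\alpha\|\Delta v_n\|^2-\theta\alpha\langle\Delta^2y_n,K\Delta v_n\rangle-\frac1{2\sigma}\|\Delta^2y_n\|^2.\end{aligned}$$

The last two terms add up to at most $\frac12\theta^2\alpha^2\sigma\|K\|^2\|\Delta v_n\|^2$. Moreover, $\langle\Delta w_n,\Delta y_n\rangle\ge0$ because $\partial f$ is monotone. This proves (3.2) for $n\ge2$.

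For $n=1$, the inequality $0\le\langle\Delta u_1,\Delta x_1\rangle=-\tau\langle v_1-\zeta,v_1\rangle$ gives $\|v_1\|\le G$. Hence $-\langle\zeta,\xi_1\rangle=\theta\alpha\langle\zeta,v_1\rangle\le\theta\alpha G^2$. □

Since $\xi_n$ differs from $\Delta x_n$, monotonicity of $\partial g$ does not determine the sign of $\langle\Delta u_n,\xi_n\rangle$. The next proof handles this term by using that $z_{n+1}$ is a convex combination. Let $a_n:=\langle\Delta u_n,\Delta x_n\rangle\ge0$.

**Lemma 3.2.** *For $n\ge1$,*

$$\|v_n\|^2+\sum_{k=1}^n\Big(\theta\|\Delta v_k\|^2+\frac2\alpha a_k\Big)\le V^2.\tag{3.4}$$

*Proof.* All $z_n$ lie in $\operatorname{dom}g$. Define

$$b_n:=g(z_{n+1})-g(x_n)-\langle u_n,z_{n+1}-x_n\rangle\ge0,$$

and note that $b_0=0$. Convexity of $g$ gives

$$\langle u_n,x_n-z_{n+1}\rangle=b_n+g(x_n)-g(z_{n+1})\ge b_n+\frac1\psi\big(g(x_n)-g(z_n)\big),$$

$$\langle u_{n-1},x_n-z_n\rangle=\langle u_{n-1},\Delta x_n\rangle+b_{n-1}+g(x_{n-1})-g(z_n)\le b_{n-1}+g(x_n)-g(z_n).$$

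Since $\Delta z_{n+1}=(\psi-1)(x_n-z_{n+1})=\frac{\psi-1}{\psi}(x_n-z_n)$, it follows that

$$\langle\Delta u_n,\Delta z_{n+1}\rangle\ge(\psi-1)(b_n-b_{n-1}/\psi)\ge(\psi-1)\Delta b_n.$$

By (2.4), $\xi_n=(2-\psi)\Delta x_n+(\psi-1)\Delta z_{n+1}$. Therefore

$$\langle\Delta u_n,\xi_n\rangle\ge(2-\psi)a_n+(\psi-1)^2\Delta b_n.\tag{3.5}$$

We also have $\xi_n=\Delta x_{n-1}-\theta\alpha\Delta^2v_n$. So (1.5) and Young's inequality yield

$$\langle\eta_{n-1},\xi_n\rangle\ge-\frac L4\theta^2\alpha^2\|\Delta^2v_n\|^2\ge-\frac L2\theta^2\alpha^2\big(\|\Delta v_n\|^2+\|\Delta v_{n-1}\|^2\big).\tag{3.6}$$

Insert (3.5) and (3.6) into (3.2), sum, and drop $b_n\ge0$. Since $\Delta v_0=0$, this gives

$$Q_n+\frac\alpha2\Big(2\theta-1-\theta^2\alpha(\sigma\|K\|^2+2L)\Big)\sum_{k=1}^n\|\Delta v_k\|^2+(2-\psi)\sum_{k=1}^na_k\le\theta\alpha G^2.$$

By (2.2), the large bracket is at least $\theta-1=(2-\psi)\theta$. By (3.1) and (2.2), $Q_n\ge\frac\alpha2(2-\psi)\|v_n\|^2$. Dividing by $\frac\alpha2(2-\psi)$ proves (3.4). □

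Next we relate the values $\ell_n:=\mathcal L(x_n,w_n,y_n)$ to $F$. Item (i) below rests on the pair of subgradient inequalities used in [19, Lemma 3.3].

**Lemma 3.3.** *Let $n,m\ge1$ and $x\in\mathbb R^q$.*

(i) $F(x)\ge\ell_{n-1}+\langle v_n,x-x_{n-1}\rangle-a_n$.

(ii) *The mean $\bar x_n:=\frac1m\sum_{j=0}^{m-1}x_{n+j-1}$ satisfies*
$$F(\bar x_n)\le\frac1m\sum_{j=0}^{m-1}\ell_{n+j-1}+\frac{2D^2}{\sigma m}.$$

(iii) $\displaystyle F(x_0)-F(x)\le\alpha\sum_{k=1}^n\|v_k\|^2+\frac{\alpha V^2}2+\frac{\|z_{n+1}-x\|^2}{2\theta\alpha}$.

*Proof.* (i) The subgradient inequalities at $x_n$ and $x_{n-1}$ give

$$g(x)\ge g(x_{n-1})+\langle u_{n-1},\Delta x_n\rangle+\langle u_n,x-x_n\rangle=g(x_{n-1})+\langle u_n,x-x_{n-1}\rangle-a_n.$$

Add the subgradient inequalities for $h$ at $x_{n-1}$ and for $f$ at $w_{n-1}$. By (2.5), for every $w$,

$$\mathcal L(x,w,y_{n-1})\ge\ell_{n-1}+\langle v_n,x-x_{n-1}\rangle-a_n.\tag{3.7}$$

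Taking $w=Kx$ proves (i).

(ii) Choose $y\in\partial f(K\bar x_n)$. Then $F(\bar x_n)\le\mathcal L(\bar x_n,w,y)$ for every $w$. By convexity, $F(\bar x_n)$ is therefore at most the mean, over $k=n-1,\dots,n+m-2$, of

$$\mathcal L(x_k,w_k,y)=\ell_k+\frac1\sigma\langle y-y_k,\Delta y_k\rangle\le\ell_k+\frac1{2\sigma}\big(\|y-y_{k-1}\|^2-\|y-y_k\|^2\big).$$

The last terms telescope, and $\|y-y_{n-2}\|\le2D$.

(iii) By (2.6), $\ell_k\ge\mathcal L(x_k,w_k,y_{k-1})$. Hence (3.7) gives $\ell_k\ge\ell_{k-1}+\langle v_k,\Delta x_k\rangle-a_k$. Sum this for $1\le k<n$, use $\ell_0=F(x_0)$, and apply (i):

$$F(x)\ge F(x_0)+\sum_{k=1}^n\big(\langle v_k,\Delta x_k\rangle-a_k\big)+\langle v_n,x-x_n\rangle.$$

By (2.4) and (1.4), this is the same as

$$F(x_0)-F(x)\le\alpha\sum_{k=1}^n\|v_k\|^2+\sum_{k=1}^n\Big(\frac{\theta\alpha}2\|\Delta v_k\|^2+a_k\Big)+\langle v_n,z_{n+1}-x\rangle-\frac{\theta\alpha}2\|v_n\|^2.$$

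Now apply (3.4) and Young's inequality. □

We now compare the implicit Euler sequence of Lemma 1.2 with $m$ time shifts of the algorithm simultaneously.

**Lemma 3.4.** *For all integers $N,m\ge1$ and $t=N\alpha$,*

$$\|x_N-x(t)\|\le2m\tau V+D\sqrt{\frac{8t}{\sigma m}}.\tag{3.8}$$

*Proof.* For $0\le j<m$, put

$$e_n^j:=z_{n+j+1}-X_n,\qquad d_n^j:=v_{n+j}-P_n,\qquad S_j:=\sum_{n=1}^N\Big(\langle d_n^j,x_{n+j-1}-X_n\rangle+a_{n+j}\Big).$$

We first bound the mean of the $S_j$ from below. Lemma 3.3(i) and $P_n\in\partial F(X_n)$ give

$$\langle v_{n+j},x_{n+j-1}-X_n\rangle+a_{n+j}\ge\ell_{n+j-1}-F(X_n),\qquad-\langle P_n,\bar x_n-X_n\rangle\ge F(X_n)-F(\bar x_n).$$

Average the first inequality over $j$, add the second, and sum over $n$. By Lemma 3.3(ii),

$$\frac1m\sum_{j=0}^{m-1}S_j\ge-\frac{2ND^2}{\sigma m}.$$

We may thus fix $j$ such that

$$2\alpha S_j\ge-\frac{4tD^2}{\sigma m}.\tag{3.9}$$

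We next bound this $S_j$ from above. Omit the superscript $j$ and write $k=n+j$. By (2.4),

$$e_{n-1}=e_n+\alpha d_n,\qquad x_{k-1}-X_n=e_n-(\theta-1)\alpha v_k+\theta\alpha\Delta v_k.$$

The three resulting inner products satisfy

$$\begin{aligned}2\alpha\langle d_n,e_n\rangle&=\|e_{n-1}\|^2-\|e_n\|^2-\alpha^2\|d_n\|^2,\\2\langle d_n,v_k\rangle&=\|d_n\|^2+\|v_k\|^2-\|P_n\|^2,\\2\langle d_n,\Delta v_k\rangle&\le\|d_n\|^2+\|\Delta v_k\|^2.\end{aligned}$$

When these are combined, the terms in $\|d_n\|^2$ cancel:

$$2\alpha\langle d_n,x_{k-1}-X_n\rangle\le\|e_{n-1}\|^2-\|e_n\|^2+(\theta-1)\alpha^2\big(\|P_n\|^2-\|v_k\|^2\big)+\theta\alpha^2\|\Delta v_k\|^2.$$

Sum over $n$, using (3.4) and $\|e_0\|=\|z_{j+1}-z_1\|\le j\alpha V$. This yields

$$2\alpha S_j\le(j^2+1)\alpha^2V^2-\|e_N\|^2+(\theta-1)\alpha^2\sum_{n=1}^N\big(\|P_n\|^2-\|v_{n+j}\|^2\big).\tag{3.10}$$

To estimate the last sum, combine (1.6) with Lemma 3.3(iii), applied at index $N+j$ with $x=X_N$. Bounding $\|v_1\|,\dots,\|v_j\|$ by $V$, we obtain

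$$\alpha^2\sum_{n=1}^N\big(\|P_n\|^2-\|v_{n+j}\|^2\big)\le\big(j+\tfrac12\big)\alpha^2V^2+\frac{\|e_N\|^2}{2\theta}.\tag{3.11}$$

Both $j^2+1$ and $j+\frac12$ are at most $m^2$. Thus (3.9)-(3.11) imply

$$\frac12\|e_N\|^2\le\theta m^2\alpha^2V^2+\frac{4tD^2}{\sigma m}.$$

Finally, by (2.4), (3.4) and Lemma 1.2,

$$\begin{aligned}\|x_N-x(t)\|&\le\|x_N-z_{N+j+1}\|+\|e_N\|+\|X_N-x(t)\|\\&\le\big(\theta+j+1+m\sqrt{2\theta}\big)\alpha V+D\sqrt{\frac{8t}{\sigma m}}.\end{aligned}$$

The bracket is at most $2m(1+\theta)$, and $(1+\theta)\alpha=\tau$. □

The error estimate follows by choosing $m$.

**Theorem 3.5.** *Suppose that Assumption 1.1 and (2.2) hold, and let $\alpha,V$ be given by (2.3). Then, for every $n\ge0$ and $t_n=n\alpha$, the iterates of E-GRPDA satisfy*

$$\|x_n-x(t_n)\|\le2\tau V+5\Big(\frac{VD^2\,t_n\,\tau}{\sigma}\Big)^{1/3}.\tag{3.12}$$

*Proof.* The case $n=0$ is trivial. If $V=0$, let $m\to\infty$ in (3.8). Otherwise, put $m_*=\big(t_nD^2/(2\sigma\tau^2V^2)\big)^{1/3}$. The right-hand side of (3.8) equals $2m\tau V+4\tau Vm_*^{3/2}m^{-1/2}$. For $m=\lceil m_*\rceil$ this is at most $2\tau V+6\tau Vm_*$, and $6\cdot2^{-1/3}<5$. □

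In particular, the iterates approach the flow uniformly on bounded time intervals whenever $\psi$ is fixed, $\tau\to0$ and $\tau/\sigma\to0$ subject to (2.2). The bound is best when $\sigma$ is of order $1/\tau$.

**Corollary 3.6.** *Suppose that Assumption 1.1 holds. Let $T,\Lambda>0$ with $\|K\|\le\Lambda$, and let $N\ge7LT$ be a positive integer. Run E-GRPDA with $\psi=\phi$, $\tau=\phi^2T/N$ and $\sigma=\phi/(2\tau\Lambda^2)$. Then*

$$\max_{0\le n\le N}\|x_n-x(nT/N)\|\le\frac{16\,GT}N+15\,T\Big(\frac{GD^2\Lambda^2}{N^2}\Big)^{1/3}.$$

*Proof.* Condition (2.2) holds because $4\phi<7$. Moreover, $\alpha=T/N$, $V=G\sqrt{2\phi^3}$ and $\tau/\sigma=2\phi^3T^2\Lambda^2/N^2$. Substitute these into (3.12). □

## 4 Analysis of the Condat-Vu algorithm

The main competitor of E-GRPDA in [19] is the Condat-Vu algorithm

$$\begin{cases}x_{n+1}=\mathrm{Prox}_{\tau g}\big(x_n-\tau K^\top y_n-\tau\nabla h(x_n)\big),\\y_{n+1}=\mathrm{Prox}_{\sigma f^*}\big(y_n+\sigma K(2x_{n+1}-x_n)\big),\end{cases}\tag{4.1}$$

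where $f^*$ is the conjugate of $f$. For $h=0$ it reduces to the Chambolle-Pock algorithm. It follows the same curve as E-GRPDA, with time step $\tau$.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds and that $\gamma:=1-\tau(\sigma\|K\|^2+L)>0$. Then the iterates of (4.1) satisfy (3.12) with $t_n=n\tau$ and $V=3G/\sqrt{2\gamma}$.*

*Proof.* Keep the conventions for the index $-1$ from Section 2, and put

$$v_n=-\Delta x_n/\tau,\qquad w_n=K(x_n-\tau v_n)-\Delta y_n/\sigma.$$

Then (2.5) holds, $y_n\in\partial f(w_n)$, and (3.3) holds with $\alpha=\tau$ and $\theta=1$. Together with $\Delta x_1=-\tau v_1$, these are the only facts used in Lemma 3.1. So (3.2) holds with these values of $\alpha$ and $\theta$.

Now $\xi_n=\Delta x_n$, and hence $\langle\Delta u_n,\xi_n\rangle\ge0$. Redefine $a_n:=\langle\eta_n,\Delta x_n\rangle\ge0$. By (1.5),

$$\langle\eta_{n-1},\xi_n\rangle=a_{n-1}-\tau\langle\eta_{n-1},\Delta v_n\rangle\ge\tfrac12a_{n-1}-\tfrac12\tau^2L\|\Delta v_n\|^2.$$

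Let $U:=G\sqrt{2/\gamma}$. Summing (3.2) and using (3.1), we obtain

$$\|v_n\|\le U,\qquad\sum_{k\ge1}\|\Delta v_k\|^2\le U^2,\qquad\sum_{k\ge1}a_k\le\tau U^2.\tag{4.2}$$

Redefine $\ell_k:=\mathcal L(x_k,w_{k-1},y_{k-1})$. Convexity gives $h(x)\ge h(x_k)+\langle\nabla h(x_{k-1}),x-x_k\rangle-a_k$. Adding the subgradient inequalities for $g$ at $x_k$ and for $f$ at $w_{k-1}$, we get

$$F(x)\ge\ell_k+\langle v_k,x-x_k\rangle-a_k.\tag{4.3}$$

Moreover, $Kx_k-w_{k-1}=\Delta y_{k-1}/\sigma-\tau K\Delta v_k$. The proof of Lemma 3.3(ii), with the additional term bounded by the Cauchy-Schwarz inequality, shows that

$$F\Big(\frac1m\sum_{j=0}^{m-1}x_{n+j}\Big)\le\frac1m\sum_{j=0}^{m-1}\big(\ell_{n+j}+2D\tau\|K\|\|\Delta v_{n+j}\|\big)+\frac{2D^2}{\sigma m}.\tag{4.4}$$

Let $t=N\tau$, $e_n^j=x_{n+j}-X_n$ and $S_j=\sum_{n=1}^N\langle v_{n+j}-P_n,e_n^j\rangle$. By (4.2) and $\tau\sigma\|K\|^2\le1$,

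$$\tau\|K\|\sum_{n=1}^N\|\Delta v_{n+j}\|\le\tau\|K\|\sqrt N\,U\le U\sqrt{t/\sigma}.$$

Combining (4.2)-(4.4) as in the derivation of (3.9), we find $j<m$ with

$$S_j\ge-\tau U^2-\frac{2ND^2}{\sigma m}-2DU\sqrt{t/\sigma}.$$

On the other hand, $e_{n-1}^j=e_n^j+\tau(v_{n+j}-P_n)$. Hence (1.4) gives $2\tau S_j\le j^2\tau^2U^2-\|e_N^j\|^2$. It follows that

$$\|e_N^j\|^2\le(j^2+2)\tau^2U^2+\frac{4tD^2}{\sigma m}+4\tau UD\sqrt{\frac t\sigma}\le3m^2\tau^2U^2+\frac{8tD^2}{\sigma m},$$

where the mixed term was bounded by $m\tau^2U^2+4tD^2/(\sigma m)$.

By (4.2) and Lemma 1.2, $\|x_N-x(t)\|\le m\tau U+\|e_N^j\|$. Thus (3.8) holds with $V=3U/2$, and we conclude as in Theorem 3.5. □

## 5 A lower complexity bound

By a *deterministic method with $N$ products* we mean a procedure that knows $h,g,f,x_0,y_0,T$ and a bound $\Lambda$ on $\|K\|$. It requests at most $N$ products of $K$ or $K^\top$ with vectors of its choice, each choice depending on the earlier answers, and then outputs an estimate of $x(T)$. All other computations are free, and no linear span condition is imposed.

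We construct two operators that such a method cannot tell apart, but under which a block of $M$ variables responds differently to forces. The flow tests these variables one at a time and records the outcomes in a single coordinate.

Let $1\le M\le N$ be integers, let $p=4N$, and fix $B\in\mathbb R^{p\times M}$ with orthonormal columns. For $A\in\mathbb R^{p\times p}$ with $\|A\|\le1$, put

$$\kappa:=\sqrt{\frac M{8N}},\qquad\rho:=\sqrt{1-\kappa^2},\qquad R_A:=\kappa(I-\rho A)^{-1}B.$$

**Lemma 5.1.** *For every deterministic procedure that requests at most $N$ products with $A$ or $A^\top$, there are matrices $A_0,A_1$ of norm at most one on which it receives the same answers, and such that*

$$\|R_{A_0}\|\le1,\qquad\operatorname{tr}(R_{A_0}^\top R_{A_0})\le M/4,\qquad R_{A_1}^\top R_{A_1}=I.$$

*Proof.* We maintain a matrix $\sum_il_ir_i^\top$, initially zero, where $\{l_i\}$ and $\{r_i\}$ are orthonormal families. Suppose the procedure asks for the product of $A$ with a vector outside $\operatorname{span}\{r_i\}$. We then append two vectors:

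- a new $r$, equal to the normalized component of that vector orthogonal to the span;
- a new unit vector $l$, orthogonal to $\operatorname{ran}B$, to the earlier $l_i$, and to all vectors submitted so far, including the present one.

Every request is answered with the current matrix, after this update if one is needed. A term $lr^\top$ added later changes no earlier answer, because $r$ is orthogonal to the earlier arguments of $A$ and $l$ is orthogonal to those of $A^\top$.

Let $A_0$ be the final matrix, and put $E=\operatorname{span}\{r_i\}$ and $W=\operatorname{ran}B\oplus\operatorname{ran}A_0$. Then $A_0$ is isometric on $E$, vanishes on $E^\perp$, and has range orthogonal to $\operatorname{ran}B$. It is nilpotent, because $\langle r_k,l_i\rangle=0$ for $k\le i$.

For $a\in\mathbb R^M$, let $b=R_{A_0}a$ and let $o=o(a)$ be the component of $b$ orthogonal to $E$. From $b=\rho A_0b+\kappa Ba$ we get $b\in W$ and $\|b\|^2=\rho^2(\|b\|^2-\|o\|^2)+\kappa^2\|a\|^2$. Equivalently,

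$$\|b\|^2+(\rho/\kappa)^2\|o\|^2=\|a\|^2.\tag{5.1}$$

In particular, $\|R_{A_0}\|\le1$.

To bound the trace, we work on the invariant subspace $W$. Let $C$ be the restriction of $\rho A_0$ to $W$, and put $Z=(I-C)^{-1}$. On $W$ we have $BB^\top\preceq I-CC^\top$ and $ZC=Z-I$. Also $\operatorname{tr}Z=\dim W$, since $C$ is nilpotent. Hence

$$\operatorname{tr}(R_{A_0}^\top R_{A_0})\le\kappa^2\operatorname{tr}\big(Z(I-CC^\top)Z^\top\big)=\kappa^2\operatorname{tr}(Z+Z^\top-I)\le\kappa^2(M+N)\le M/4.$$

It remains to construct $A_1$. The subspace $O=\{o(a):a\in\mathbb R^M\}\subset W+E$ has dimension at most $M$. Since $p\ge2M+2N$, there is a linear isometry $J:O\to\mathbb R^p$ whose range is orthogonal to $W$ and to all submitted vectors. Its range is then orthogonal to $E$ and to $O$.

Let $O'=\{\kappa o+\rho Jo:o\in O\}$. Define $H(\kappa o+\rho Jo)=Jo$ on $O'$, and $H=0$ on the orthogonal complement of $O'$. The map $H$ is isometric on $O'$, and we have $O'\perp E$ and $\operatorname{ran}H\perp\operatorname{ran}A_0$. So $A_1:=A_0+H$ has norm at most one. It gives the same answers as $A_0$, because $H$ vanishes on $E$ and $H^\top$ vanishes on all submitted vectors.

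Finally, consider

$$b':=b+(\rho/\kappa)Jo=(b-o)+(\kappa o+\rho Jo)/\kappa.$$

Then $A_1b'=A_0b+Jo/\kappa$, and hence $b'=\rho A_1b'+\kappa Ba$. Thus $b'=R_{A_1}a$, and $\|b'\|=\|a\|$ by (5.1). □

We now define the hard instance. Write $x=(s,a,b)\in\mathbb R\times\mathbb R^M\times\mathbb R^p$, where the scalar $s$ acts as a clock. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$, and put

$$\varepsilon=\frac1{4M},\qquad\delta=\frac1{5M},\qquad\nu=\frac1{10\sqrt M},\qquad c_i=1-i\varepsilon\in[\tfrac12,1]\quad(0\le i\le2M).$$

Note that $\nu^2=\varepsilon/25$. Define $\pi_i(a)=3\nu\|a\|$ for even $i$, and $\pi_{2j-1}(a)=-\nu\langle\mathbf e_j,a\rangle$. Take $h=0$, $f=D\|\cdot\|$, $x_0=0$, $y_0=0$, and

$$g(x)=\max_{0\le i\le2M}\lambda_i(x),\qquad\lambda_i(x):=-c_is-\varepsilon\delta\,\frac{i(i+1)}2+\pi_i(a),$$

$$K_Ax=\tfrac13(b-\rho Ab-\kappa Ba).$$

Then $g$ is convex and $\|K_A\|\le1$. Since $(-1,0,0)\in\partial g(0)$, Assumption 1.1 holds with $G=1$.

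**Lemma 5.2.** *Suppose that $\|A\|\le1$, $\|R_A\|\le1$ and $DM^{3/2}\ge15N$. Put $\Gamma=(I+R_A^\top R_A)^{-1}$ and $\mu_j=(3\|\Gamma\mathbf e_j\|+\Gamma_{jj})/25$. Then the flow of $g+f\circ K_A$ satisfies*

$$s(1)=s_*-\frac{\varepsilon\delta}2\sum_{j=1}^M\frac{\mu_j}{(c_{2j-1}+\mu_j)\,c_{2j-1}c_{2j}},\tag{5.2}$$

*where $s_*$ does not depend on $A$.*

*Proof.* Note that $\frac12I\preceq\Gamma\preceq I$ and

$$\lambda_i-\lambda_{i-1}=\varepsilon(s-i\delta)+\pi_i(a)-\pi_{i-1}(a).\tag{5.3}$$

We construct a curve in phases $i=0,\dots,2M$, and then verify that it is the flow. In phase $i$ it satisfies

$$\dot s=c_i,\qquad\dot a=-\Gamma\omega\ \text{ for some }\omega\in\partial\pi_i(a),\qquad b=R_Aa.$$

In phase $0$ we keep $a=0$ until $s=\delta$.

An odd phase $i=2j-1$ starts at $(s,a)=(i\delta,0)$, where $\lambda_i=\lambda_{i-1}$. After a time $r$ in this phase, $a=r\nu\Gamma\mathbf e_j$, and (5.3) gives

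$$\lambda_{i+1}-\lambda_i=\varepsilon\big((c_i+\mu_j)r-\delta\big).$$

We end the phase when this difference vanishes, that is, at $r=\delta/(c_i+\mu_j)\le2\delta$. At that moment $s$ falls short of $(i+1)\delta$ by $\delta\mu_j/(c_i+\mu_j)$.

In the following even phase, $\dot a=-3\nu\Gamma a/\|a\|$ until $a$ reaches zero, after which $a$ stays there. The quantity $\langle a,\Gamma^{-1}a\rangle^{1/2}$ starts at no more than $2\delta\nu$. While $a\neq0$, it decreases at the rate

$$\frac{3\nu\|a\|}{\langle a,\Gamma^{-1}a\rangle^{1/2}}\ge\frac{3\nu}{\sqrt2}.$$

So $a$ vanishes in time less than $\delta$. We end this phase when $s=(i+2)\delta$, which takes time at least $\delta$. The next odd phase therefore starts as required. Phase $2M$ never ends.

We check that $\lambda_i$ attains the maximum in $g$ during phase $i$. Along the curve, $\|\dot a\|\le3\nu$, and each $\pi_k-\pi_{k-1}$ is $4\nu$-Lipschitz. By (5.3), each difference $\lambda_k-\lambda_{k-1}$ thus increases at a rate of at least $\varepsilon/2-12\nu^2>0$. It vanishes at the start of phase $k$. During phase $i$ it is therefore nonnegative for $k\le i$ and nonpositive for $k>i$. Hence $g=\lambda_i$ there, and $(-c_i,\omega,0)\in\partial g(x)$.

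Next, put $y=-3(I-\rho A^\top)^{-1}\dot b$. Since $\|\dot b\|\le3\nu$ and $1-\rho\ge\kappa^2/2$,

$$\|y\|\le\frac{18\nu}{\kappa^2}=\frac{14.4\,N}{M^{3/2}}\le D.$$

As $K_Ax=0$, this means that $y\in\partial f(K_Ax)$. Moreover, $K_A^\top y=(0,R_A^\top R_A\dot a,-\dot b)$ and $\omega=-(I+R_A^\top R_A)\dot a$. Thus

$$(-c_i,\omega,0)+K_A^\top y=-\dot x,$$

and the curve is the solution of (1.2).

Finally, we compute the time $t_*$ at which $s=2M\delta=2/5$. The shortfall of the odd phase $i$ is covered at speed $c_{i+1}$ instead of $c_i$. Therefore

$$t_*=\sum_{i=0}^{2M-1}\frac\delta{c_i}+\sum_{j=1}^M\frac{\delta\mu_j}{c_{2j-1}+\mu_j}\Big(\frac1{c_{2j}}-\frac1{c_{2j-1}}\Big).$$

Since $\dot s\ge1/2$, we have $t_*\le4/5$. After $t_*$ the speed is exactly $1/2$, so $s(1)=2/5+(1-t_*)/2$. This gives (5.2). □

**Theorem 5.3.** *Let $G,D,\Lambda,T>0$, and let $N$ be an integer with*

$$N\ge\max\Big\{\frac{D\Lambda}{15G},\ \frac{225G^2}{D^2\Lambda^2}\Big\}.\tag{5.4}$$

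*There are dimensions $p=4N$ and $q\le5N+1$, and a convex function $g:\mathbb R^q\to\mathbb R$ with a subgradient of norm $G$ at the origin, with the following property. Take $h=0$, $f=D\|\cdot\|$, $x_0=0$ and $y_0=0$. For every deterministic method with $N$ products, there is an operator $K$ with $\|K\|\le\Lambda$ on which the output $\hat x$ satisfies*

$$\|\hat x-x(T)\|\ge2\cdot10^{-5}\;T\Big(\frac{GD^2\Lambda^2}{N^2}\Big)^{1/3}.$$

*Proof.* Suppose first that $G=\Lambda=T=1$, and take $M=\lceil(15N/D)^{2/3}\rceil$. By (5.4), $M\le N$ and $M\le2(15N/D)^{2/3}$.

A product with $K_A$ or $K_A^\top$ can be simulated by one product with $A$ or $A^\top$. Lemma 5.1 thus provides matrices $A_0,A_1$ for which the method returns the same output. Lemma 5.2 applies to both.

For $A_1$ we have $\Gamma=I/2$, so every $\mu_j$ equals $2/25$. For $A_0$ we have

$$\frac2{25}\le\frac{4\Gamma_{jj}}{25}\le\mu_j\le\frac4{25},\qquad\operatorname{tr}\Gamma\ge M-\operatorname{tr}(R_{A_0}^\top R_{A_0})\ge\frac{3M}4.$$

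Hence $\sum_j(\mu_j-2/25)\ge M/25$ for $A_0$.

On $[2/25,4/25]$, the derivative of the $j$-th summand of (5.2) with respect to $\mu_j$ is $1/\big((c_{2j-1}+\mu_j)^2c_{2j}\big)\ge1/2$. The two values of $s(1)$ therefore differ by at least

$$\frac{\varepsilon\delta}4\cdot\frac M{25}=\frac1{2000M}.$$

For one of the two operators, the error is at least $1/(4000M)\ge2\cdot10^{-5}(D/N)^{2/3}$.

In general, apply this construction with $D\Lambda/G$ in place of $D$. Denote the resulting data and flow by $\tilde g$, $\tilde K$ and $\tilde x$. Set $g(x)=G^2T\,\tilde g(x/(GT))$ and $K=\Lambda\tilde K$. The flow of $g+D\|K\cdot\|$ is then $x(t)=GT\,\tilde x(t/T)$, so all errors are multiplied by $GT$. □

Under (5.4), the first term in Corollary 3.6 is at most a constant multiple of the second. Each iteration of E-GRPDA uses two products. Thus, when also $N\ge7LT$, the upper and lower bounds agree up to an absolute constant in all of $G,D,\Lambda,T$ and $N$.

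## 6 Conclusions

For convex problems with Lipschitz $f$, initialized as in Assumption 1.1, E-GRPDA and the Condat-Vu algorithm follow the subgradient flow when the primal step is small and the product of the steps is fixed. Their worst-case order of accuracy is exactly $2/3$, and no deterministic method based on products with $K$ and $K^\top$ has a better dimension-free order.

By contrast, the point $\mathrm{Prox}_{TF}(x_0)$ solves a strongly convex instance of (1.1), and the accelerated algorithms of [4, 19] approximate it with error $\mathcal O(1/N)$. In this model, computing the flow is therefore strictly harder than computing the proximity operator.

Our lower bound concerns deterministic methods and uses instances that depend on $N$. It does not exclude faster randomized methods, or a higher asymptotic order on a fixed problem such as anisotropic total variation on a fixed grid. We leave these questions open, together with the case of non-Lipschitz $f$.
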